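# THE UNEQUAL REACH OF KEY AND VALUE CONVOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal filter of size 2, on either the keys or the values, lets an attention head without positional encoding tell apart all orderings of distinct tokens. We ask **how long a typical text** one attention layer can identify, and whether it matters where the filter sits. For uniformly random text over $q$ tokens, we determine this length up to a constant factor for every fixed choice of query, key and value filter sizes. A key filter of size $k$ reaches length $q^{(k-1)/2}$. A value filter reveals only counts of token pairs, yet it **matches the key filter exactly when $k\le 4$**. For $k\ge5$, its threshold lies between $q^{2-1/(k-1)}$ and $e$ times that, so no fixed size reaches $q^2$. More generally, a value filter of size $k$ can replace a key filter of size $k$ if and only if the keys retain a filter of size at least $k/2-1$. We also determine, up to an additive constant, the information lost per token.

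## 1 INTRODUCTION

Short convolutions on the query, key and value projections give attention a sense of order. Li et al. (2025) show that one such layer solves associative recall. *The Many Faces of Short Convolutions in Transformers* (Anonymous, 2027) compares the three placements. Its Proposition 1 states that size 2 on the keys, or on the values, distinguishes all permutations of linearly independent embeddings, whereas a query filter must be as long as the input. In that setting, keys and values are interchangeable and sizes beyond 2 add nothing. The setting excludes repeated tokens, however, and a random text over $q$ tokens starts repeating after about $\sqrt q$ of them. We study what each additional filter tap buys beyond that point.

**Key filters.** A key filter acts inside the exponential of the softmax, so the layer can count contiguous $k$-grams. Recovering a random string from such counts is the classical problem of sequencing by hybridization. The obstruction is a pair of interleaved repeats (Ukkonen, 1992), which appears at length $q^{(k-1)/2}$ (Dyer et al., 1994; Arratia et al., 1996). Our statement for keys alone is this known threshold.

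**Value filters.** A value filter acts linearly, so the layer can count only *pairs* of tokens at each lag. Khalife et al. (2024) study reconstruction from co-occurrence counts pooled over a window and prove worst-case hardness. For random strings, Frieze et al. (1999) and Preparata & Upfal (2000) design gapped probes that approach the counting bound. Their alphabet is fixed and their probes grow with the string. Here the architecture dictates the probes and their size is bounded. To our knowledge, no threshold was known for these counts, even for pairs at lags 1 and 2.

**Contributions.**

- **Thresholds for all filter sizes.** We find the longest identifiable random text, up to a constant factor, for every fixed triple of filter sizes (Theorem 1).
- **When values replace keys.** With key size $a$ and value size at most $2a+2$, a layer up to the threshold typically confuses exactly the same texts as a layer with a full-size key filter (Theorem 2).
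- **Information loss.** We compute the entropy per token that the best layer leaves unresolved, up to an additive constant (Theorem 3).

## 2 PRELIMINARIES

**An attention layer.** We use the model of Anonymous (2027), allowing repeated tokens, several heads and all three filters at once. A text is a sequence $x\in[q]^n$. Set $x_j=0$ for $j\le0$, and let $x_{n+1}=\star$ be a terminal token. The embeddings $E(1),\dots,E(q)$ are linearly independent, $E(0)=0$, and $E(\star)\ne0$. A head of *type* $(h,a,b)$ computes

$$
\mathbf Q=\sum_{i=0}^{h-1}c^Q_i\odot W_QE(x_{n+1-i}),\quad
\mathbf K_j=\sum_{i=0}^{a-1}c^K_i\odot W_KE(x_{j-i}),\quad
\mathbf V_j=\sum_{i=0}^{b-1}c^V_i\odot W_VE(x_{j-i}),
$$

and outputs

$$
\frac{\sum_{j=1}^n \exp\langle \mathbf Q,\mathbf K_j\rangle\,\mathbf V_j}{\sum_{j=1}^n \exp\langle \mathbf Q,\mathbf K_j\rangle}.
$$

Filter coefficients may vanish. A *layer* concatenates any finite number of such heads, of any dimensions.

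**Identification.** A layer *separates* two texts if it gives them different outputs. It *identifies* $x$ if it separates $x$ from every other text in $[q]^n$. Let $P_{h,a,b}(n)$ be the largest fraction of $[q]^n$ identified by a layer of type $(h,a,b)$. Throughout, the filter sizes are fixed, $q\to\infty$, and $x$ is uniform on $[q]^n$.

**What the layer sees.** For $0\le d<b$, define the multiset

$$
T_d(x)=\{\!\{(x_{j-d};\,x_{j-a+1},\dots,x_j):1\le j\le n\}\!\}.
$$

Write $x\equiv y$ if $T_d(x)=T_d(y)$ for all $0\le d<b$.

**Proposition 1.** *If $x\equiv y$ and their last $h-1$ tokens agree, then no layer of type $(h,a,b)$ separates them. Conversely, one head of type $(1,a,b)$ separates all pairs $x\not\equiv y$. So does a layer of $2n$ heads whose $2nb$ output coordinates are fractions of $O(\log(nq))$ bits.*

The proof is in Appendix A. Our negative results therefore hold at any width and precision, while our positive results need only $O(n\log q)$ output bits.

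## 3 CONVOLUTIONS AND CONTEXT LENGTH

### 3.1 The identification threshold

**Theorem 1.** *Fix $h,a,b\ge1$ with $k=\max(a,b)\ge2$, and fix $0<\varepsilon<1$.*

*(i) If $b\le2a+2$, then*

$$
P_{h,a,b}(n)\to\begin{cases}1&\text{if } n/q^{(k-1)/2}\to0,\\ 0&\text{if } n/q^{(k-1)/2}\to\infty.\end{cases}
$$

*(ii) If $b\ge2a+3$, put $N=q^{\,a+1-1/(b-a)}$. Then*

$$
P_{h,a,b}(n)\to\begin{cases}1&\text{if } n\le(1-\varepsilon)N,\\ 0&\text{if } n\ge(e+\varepsilon)N.\end{cases}
$$

The proof is in Appendix B. The range $b\le a+1$ is the classical case of contiguous grams, and the new content is $b\ge a+2$. The query filter does not affect these thresholds. In the excluded case $a=b=1$, swapping the first two tokens defeats identification once $n>h$, as in Anonymous (2027).

**Keys against values.** The table lists the exponent $\beta$ of the threshold $n\asymp q^\beta$. Bold entries mark the first size that falls behind the key filter.

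| Filter size $k$ | 2 | 3 | 4 | 5 | 6 | 7 | Limit |
|---|---|---|---|---|---|---|---|
| Keys | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 | $\infty$ |
| Values | 1/2 | 1 | 3/2 | **7/4** | 9/5 | 11/6 | 2 |
| Values, with size 2 on keys | 1/2 | 1 | 3/2 | 2 | 5/2 | **14/5** | 3 |

**Two ways to fail.** In case (i), repeated phrases allow two passages to be exchanged unnoticed. In case (ii), there are too few possible count tables to encode the text, and this happens before any $(k-1)$-gram repeats.

### 3.2 Replacing key taps by value taps

In case (i), the agreement with a full-size key filter extends to the critical scale itself.

**Theorem 2.** *Let $b\le2a+2$, $k=\max(a,b)\ge2$ and $n=O(q^{(k-1)/2})$. There is one head of type $(1,a,b)$ with the following property. With probability $1-o(1)$, it separates $x$ from every text that some layer of type $(1,k,k)$ separates from $x$.*

For example, the pair counts at lags 1, 2 and 3 of a random text of length $O(q^{3/2})$ determine all its 4-gram counts with high probability.

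**Proof idea.** Reconstruct $x$ from left to right, allowing any next token whose gapped patterns all occur in $x$. Below the threshold, false branches are subcritical, as in the gapped-probe analyses cited above. This is not enough, because a short false branch can rejoin $x$.

We therefore use the counts. Each pattern used by a false branch must be given up somewhere in $x$, which forces another deviation there. We follow these forced deviations. Each round costs a power of $q$ in probability, so the process closes after boundedly many rounds, in the spirit of the closure arguments of Shelah & Spencer (1988). A closed configuration on $K$ intervals has more than $(k-1)K$ positions with repeated tokens, and a random text contains no such configuration.

## 4 CONVOLUTIONS AND INFORMATION LOSS

Identification fails as soon as a single bit is lost. A softer measure is $H_{h,a,b}(n)$, the minimum over layers of the conditional entropy of $x$ given the output.

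**Theorem 3.** *Let $b>a$ and $N=q^{\,a+1-1/(b-a)}$. Uniformly for $q\le n\le q^{a+1}$,*

$$
\frac{H_{h,a,b}(n)}{n}=(b-a)\max\Big\{0,\ \log\frac nN\Big\}+O(1).
$$

The proof is in Appendix C. A key filter of size $k$ gives the same relation $\equiv$ as $(a,b)=(k-1,k)$. Its loss per token is thus bounded up to length $q^{k-1}$. For a value filter alone, the corresponding length is $q^{2-1/(k-1)}$. By this measure, keys are already ahead at $k=3$.

## 5 DISCUSSION AND CONCLUSION

**Key taps and value taps are interchangeable only up to a point.** Each extra tap multiplies the identifiable length by $\sqrt q$, until the value filter reaches size $2a+2$. All further value taps together gain less than one more such factor.

**Sizes beyond 2 matter.** Anonymous (2027) trains with $q=32{,}000$ and $n=4096$. The scales for sizes 2, 3 and 4 are then about $180$, $32{,}000$ and $5.7\times10^6$. This comparison is only indicative, since our results concern the expressivity of one layer on uniform text.

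**Future work.** Theorem 1(ii) leaves a factor $e$ between its bounds, which we have not closed. We conjecture that $eN$ is the sharp threshold. The counting bound is likewise sharp for high powers of Hamilton cycles in random graphs (Makai et al., 2025). Skewed token frequencies and efficient decoding are also left open.

## A PROOF OF PROPOSITION 1

**Invariance.** The last $h-1$ tokens determine $\mathbf Q$. Given $\mathbf Q$, the weight $\exp\langle\mathbf Q,\mathbf K_j\rangle$ depends only on $(x_{j-a+1},\dots,x_j)$. The denominator is therefore a function of $T_0$. The contribution of value tap $d$ to the numerator is a function of $T_d$.

**Construction.** Take positive parameters $\alpha_i(v)$ and $\gamma(v)$ for $0\le i<a$ and $v\in[q]$. Put $\alpha_i(0)=1$ and $\gamma(0)=0$. By linear independence, we can let key channel $i$ compute $\log\alpha_i(x_{j-i})$ and value channel $d$ compute $\gamma(x_{j-d})$. Let $\mathbf Q$ be the all-ones vector. Output coordinate $d$ is then $A_d^x/B^x$, where

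$$
m_j=\prod_{i=0}^{a-1}\alpha_i(x_{j-i}),\qquad B^x=\sum_{j=1}^n m_j,\qquad A^x_d=\sum_{j=1}^n\gamma(x_{j-d})\,m_j .
$$

Suppose that $A_d^xB^y=A_d^yB^x$ as polynomials in the parameters, for every $d$. We show that $x\equiv y$. Put $B_v^x=\sum_{j:x_j=v}m_j$. For $d=0$, the coefficient of $\gamma(v)$ gives

$$
B^x_vB^y=B^y_vB^x. \tag{1}
$$

If $a=1$, set all parameters to 1 in (1). The token counts agree, so $B^x=B^y$.

If $a\ge2$, grade (1) by degree in the variables $\alpha_1(\cdot)$. The monomial $m_1=\alpha_0(x_1)$ has degree 0, and every other $m_j$ has degree 1. Degree 0 gives $x_1=y_1$. Degree 1 then gives $B_v^x=B_v^y$ for all $v\neq x_1$. If one of these is nonzero, cancelling it in (1) gives $B^x=B^y$. Otherwise both texts are constant and $x=y$.

Hence $B^x=B^y$, and so $A_d^x=A_d^y$ for all $d$. The monomials of $A_d$ list the tuples of $T_d$ with nonzero first entry. Comparison with $B$ gives the remaining tuples. Thus $x\equiv y$.

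Consequently, for each pair $x\not\equiv y$, some $A_d^xB^y-A_d^yB^x$ is a nonzero polynomial of degree at most $2a+1$. Generic parameters avoid the zeros of these finitely many polynomials. This gives the single head.

**Finite precision.** Draw the parameters independently and uniformly from $\{1,\dots,M\}$, where $M=(2a+1)q$. A nonzero polynomial of degree $D$ then vanishes with probability at most $D/M$ (Schwartz, 1980). So $2n$ independent heads all fail on a given pair with probability at most $q^{-2n}$. There are fewer than $q^{2n}$ pairs, so some choice separates them all. All numerators and denominators are nonnegative integers at most $nM^{a+1}$. ∎

## B PROOF OF THEOREMS 1 AND 2

### B.1 Notation and precise statement

If $b\le a$, then $\equiv$ means equality of the padded $a$-gram counts, as it does for the sizes $(a-1,a)$. We may therefore assume $b>a$. Put

$$
r=b-1=k-1,\qquad s=b-a,\qquad p=\frac n{q^{a+1}},\qquad N=q^{a+1-1/s},\qquad \theta=qp^s=\Big(\frac nN\Big)^s .
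$$

**Grams, windows and probes.** The *grams* of $x$ are $G_j=(x_{j-r+1},\dots,x_j)$ for $r\le j\le n$. The gram $G_j$ occupies the positions $I_j=\{j-r+1,\dots,j\}$. The *windows* are $X_j=(x_{j-r},\dots,x_j)$ for $r<j\le n$.

A word $W=(w_0,\dots,w_r)$ has $s$ *probes*,

$$
\pi_d(W)=(w_{r-d};\,w_{r-a+1},\dots,w_r),\qquad a\le d\le r .
$$

A *source* of $\pi_d(W)$ is an index $j$ with $\pi_d(X_j)=\pi_d(W)$. It involves the $a+1$ positions $S_d(j)=\{j-d\}\cup\{j-a+1,\dots,j\}$. The probes cover $W$, so if they have a common source, then $W$ is a window of $x$.

**The ends of the text.** The tuples of $T_d$ with first entry 0 reveal the multiset $\{\!\{x_1,\dots,x_d\}\!\}$. The nonzero first entries form $\{\!\{x_1,\dots,x_{n-d}\}\!\}$. Equivalent texts therefore share their first $r$ tokens and their last $r$ tokens. In particular, we may assume $n>r$.

It follows that $x\equiv y$ exactly when the first $r$ tokens agree and, for each $a\le d\le r$, the windows of $x$ and of $y$ have the same multiset of probes $\pi_d$.

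Write $x\sim y$ if the first $r$ tokens agree and the multisets of windows agree. This implies $x\equiv y$. The two relations coincide when $s=1$, and $\sim$ is the relation belonging to type $(1,k,k)$.

**Proposition 2.** *Let $s\ge2$, and assume one of the following:*

*(i) $r\le2a+1$ and $n=O(q^{r/2})$;*

*(ii) $r\ge2a+2$ and $n\le(1-\varepsilon)N$.*

*Then there is a set of good texts, of probability $1-o(1)$, such that any two good texts with $x\equiv y$ satisfy $x\sim y$.*

We first prove the negative halves of Theorem 1. Sections B.3 to B.5 prove Proposition 2, and Section B.6 deduces the remaining claims.

### B.2 Failure above the threshold

**Exchanging passages.** This is the transposition of Ukkonen (1992). Suppose $n/q^{r/2}\to\infty$. In the first $n-h$ positions, take four consecutive groups of $m=\lfloor (n-h)/(4r+4)\rfloor$ disjoint blocks of length $r+1$.

Say that two blocks match if they agree in the first $r$ tokens and differ in the last. The $m^2$ matching events between groups 1 and 3 are pairwise independent, and each has probability $q^{-r}(1-1/q)$. By Chebyshev's inequality, one occurs with probability $1-o(1)$. The same holds for groups 2 and 4.

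We obtain $i<i'<j<j'\le n-h$ with $G_i=G_j$, $G_{i'}=G_{j'}$ and $x_{i+1}\ne x_{j+1}$. Exchange the passages at positions $(i,i']$ and $(j,j']$. The resulting text $y\ne x$ has $y\sim x$ and the same last $h$ tokens. By Proposition 1, no layer identifies $x$.

**Counting outputs.** Each of the $s$ probe multisets has at most $\binom{n+q^{a+1}}{n}\le(e+e/p)^n$ possible values. These multisets, the first $r$ tokens and the last $h-1$ tokens determine the output. Hence every layer satisfies

$$
\frac{\#\text{outputs}}{q^n}\le q^{r+h}\Big(e\,q^{-1/s}+\frac{eN}{n}\Big)^{sn}. \tag{2}
$$

If $n\ge(e+\varepsilon)N$, the bracket is eventually at most a constant less than 1. Since $n\ge q$, the right side tends to 0. This bounds the fraction of identified texts.

### B.3 One step of a false reconstruction

A *state* is a pair $(U,g)$. Here $U\subseteq[n]$ is a set of *exposed* positions, and $g$ is a word of length $r$ over the token set $x(U)=\{x_i:i\in U\}$. There are two kinds of *moves*.

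- An **extension** chooses a token $z$ and sources $j_a,\dots,j_r$ for the probes of $gz$. The sources must not all be equal, and $S=\bigcup_d S_d(j_d)$ must not be contained in $U$. The move adds $S$ to $U$ and replaces $g$ by the last $r$ tokens of $gz$.
- A **landing** chooses $j$ with $G_j=g$ and $I_j\not\subseteq U$. It adds $I_j$ to $U$.

An extension is *generic* if $z\notin x(U)$ and its sources are at distance greater than $2r$ from each other and from $U$.

**Lemma 1.** *Let $p\le1$ and $s\ge2$. Fix a state and condition on the tokens at $U$. The expected number of generic extensions is at most $\theta$. The expected number of all other moves is $O(|U|^s(p+1/q))$.*

*Proof.* Landings with $I_j\cap U=\emptyset$ contribute at most $nq^{-r}\le p$. There are $O(|U|)$ other candidate positions, and each succeeds with probability at most $1/q$.

For extensions, fix a tuple $(j_d)$. Form a graph whose vertices are the lags $d$ and one extra vertex representing $U$. Join two vertices when the corresponding positions are within distance $2r$. Call a component *distant* if it omits the vertex $U$, and let $m$ be the number of distant components.

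Sets $S_d(j_d)$ from different components are disjoint, and those from distant components avoid $U$. Therefore

$$
|S\setminus U|=m(a+1)+\nu\qquad\text{for some }\nu\ge0 .
$$

There are $O(n^m|U|^s)$ tuples with a given $m$. Once $z$ is fixed, every position in $S\setminus U$ must carry a prescribed token. So the tuples with given $(m,\nu)$ contribute $O(|U|^sp^mq^{-\nu})$ for each choice of $z$. We distinguish three cases.

1. *Some $j_d$ lies in $U$.* The tuple determines $z$, and $(m,\nu)\ne(0,0)$. The contribution is $O(|U|^s(p+1/q))$.

2. *No $j_d$ lies in $U$, and $\nu\ge1$.* Summing over $z$ gives $O(|U|^sp^mq^{1-\nu})$. This is $O(|U|^sp)$ if $m\ge1$. If $m=0$, two distinct sources lie in $S\setminus U$. Then $\nu\ge2$, and the contribution is $O(|U|^s/q)$.

3. *No $j_d$ lies in $U$, and $\nu=0$.* No lag is in the component of $U$, since its source would contribute to $\nu$. No distant component contains two lags, since their position sets have different diameters and so cover at least $a+2$ positions. Hence $m=s$. There are at most $n^s$ tuples, so each $z$ contributes at most $p^s$. The tokens in $x(U)$ contribute at most $|U|p^s$. The other tokens give exactly the generic extensions, which contribute at most $qp^s=\theta$. ∎

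### B.4 Good texts

Assume the hypotheses of Proposition 2.

In case (i), $p=O(q^{-1/2})$ and $\theta=O(q^{-1/2})$. For the second estimate, either $r=2a+1$ and $s=a+2\ge3$, or $r\le2a$ and $p=O(1/q)$.

In case (ii), $p\le q^{-1/s}$, $\theta\le1-\varepsilon$ and $n\le q^{r/2-1/s}$.

Call generic extensions *cheap* in case (ii). All other moves, including every move in case (i), are *costly*. Define

$$
\kappa=2s(r+1),\qquad
t=\begin{cases}\kappa&\text{in case (i)},\\ \lceil\log^2q\rceil&\text{in case (ii)},\end{cases}\qquad
u=2s(a+1)(t+1),\qquad L=u^{r+1}.
$$

These numbers are constant in case (i) and $q^{o(1)}$ in case (ii).

**Traces.** A *reset* may add to $U$ one set $I_f$ with $\operatorname{dist}(f,U)\le L$. It then replaces $g$ by any word of length $r$ over $x(U)$.

A *trace* starts by choosing $f\in[r,n]$, setting $U=I_f$, and making a reset. It continues with a sequence of moves, with a reset after each costly move. An *open trace* stops just before a reset. Since $r\le s(a+1)$, a trace with at most $t$ moves exposes at most $u$ positions.

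A position of a set $V\subseteq[n]$ is *repeated in $V$* if its token occurs at another position of $V$. Call $x$ **good** if it has the following properties.

- **(G1)** Its windows are distinct.
- **(G2)** Every trace has fewer than $t$ moves and fewer than $\kappa$ costly moves.
- **(G3)** If $|V|\le7uL$ and $V$ consists of $K\le u$ maximal intervals, then at most $rK$ positions are repeated in $V$.

**Lemma 2.** *A random text is good with probability $1-o(1)$.*

*Proof.* For (G1), reveal the tokens from left to right. Two given windows agree with probability $q^{-r-1}$, even if they overlap. The union bound gives $n^2q^{-r-1}\to0$.

For (G2), consider traces with at most $t$ moves. A reset has $q^{o(1)}$ possible outcomes, so for large $q$ there are at most $q^r$ ways to start. The validity of a trace depends only on the tokens it exposes. Conditionally on those tokens, the others remain independent and uniform, so Lemma 1 applies at each move.

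For large $q$, the expected number of ways to append a costly move and its reset is at most $\eta=q^{-1/(2s)}$. For a cheap move it is at most $\theta_0$, where $\theta_0=0$ in case (i) and $\theta_0=1-\varepsilon$ in case (ii). The expected number of traces with $t$ moves is therefore at most

$$
q^r(\theta_0+\eta)^t=o(1).
$$

The expected number with at most $t$ moves, exactly $\kappa$ of them costly, is at most

$$
q^r(t+1)^{\kappa+1}\eta^\kappa=(t+1)^{\kappa+1}/q=o(1).
$$

Any trace violating (G2) has an initial segment of one of these two forms.

For (G3), put $w=7uL$. There are at most $(nw)^K$ sets $V$ with $K$ intervals. If at least $rK+1$ positions are repeated, then at least $m=\lceil(rK+1)/2\rceil$ positions copy the token of an earlier position in $V$. This has probability at most $(w^2/q)^m$. The total failure probability is at most

$$
w\,q^{-1/2}\sum_{K=1}^{u}\big(n\,w^{r+1}q^{-r/2}\big)^K .
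$$

In case (i), both $w$ and the sum are bounded. In case (ii), $w=q^{o(1)}$ and the ratio of the series is at most $q^{-1/s+o(1)}$. The bound tends to 0 in both cases. ∎

**Detours.** A *detour from $f$* is a sequence of words $W_1,\dots,W_m$ of length $r+1$, with $m\ge0$, satisfying these conditions:

- $W_1$ begins with $G_f$, and each later word begins with the last $r$ tokens of its predecessor.
- No $W_i$ is a window of $x$.
- Every probe of every $W_i$ has a chosen source in $x$.

A detour may also have a *return*. This is an index $j$ such that $G_j$ equals the last $r$ tokens of $W_m$, or equals $G_f$ if $m=0$. The *steps* of the detour are its words, followed by its return if it has one. The positions of a word are $\bigcup_dS_d(j_d)$ for its chosen sources. The positions of the return are $I_j$.

**Lemma 3.** *Take an open trace with exposed set $U$, and a detour from $f$ with $\operatorname{dist}(f,U)\le L$. The trace can be continued so as to expose $I_f$ and the positions of all steps. Suppose also that the detour has a return and that its first step has a position outside $U\cup I_f$. Then the continuation contains a move, and its last move is costly.*

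*Proof.* Use the pending reset to add $I_f$, and process the steps in order. Skip a step if all its positions are already exposed. Perform every other step as an extension or a landing. The sources of a word are not all equal, because the word is not a window of $x$.

We must arrange that $g$ is the correct word before each move. The tokens of that word are already exposed, since they belong to $G_f$ or to the preceding word of the detour. For the first move, and after a costly move, we can therefore set $g$ in the preceding reset. After a cheap move, $g$ is correct for the very next step. Both claims of the lemma thus follow once we show that **the step after a cheap move is never skipped**.

Let the cheap move have token $z$ and sources $j_d$. After it, the only exposed positions carrying $z$ are the $j_d$. Moreover, the only exposed positions within distance $r$ of $j_d$ are those of $S_d(j_d)$.

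Suppose the next step is a word, and let $j$ be the source of its probe $\pi_a$. Then $j-1,j\in S_a(j)$ and $x_{j-1}=z$. If $j-1$ is exposed, it equals some $j_d$, and then $j=j_d+1$ is not exposed.

Suppose the next step is a return $j$. Then $x_j=z$. If $j$ is exposed, it equals some $j_d$, so at most $a+1$ positions of $I_j$ are exposed. Cheap moves occur only in case (ii), where $|I_j|=r>a+1$. ∎

**Corollary 1.** *In a good text, a detour whose words are distinct has at most $L$ words.*

*Proof.* Start a trace at the detour's initial index and apply Lemma 3. By (G2), at most $u$ positions are exposed. All words of the detour use only the tokens at these positions, so there are at most $u^{r+1}=L$ of them. ∎

### B.5 Proof of Proposition 2

Let $x\equiv y$ both be good. Call a window of $x$ *lost* if it is not a window of $y$. Call a window of $y$ *new* if it is not a window of $x$. Both texts have $n-r$ distinct windows, so it suffices to show that no window is new. Suppose that one is.

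After cancelling the common windows, the new and the lost windows have the same multiset of probes $\pi_d$ for each $d$. Hence

$$
\text{every probe of a new window has a source } j \text{ with } X_j \text{ lost.} \tag{3}
$$

**Step 1: every lost window is near a fork.** Call $f\in[r,n]$ a *proper fork* if $G_f$ begins a new window. Call $f$ a *fork* if it is a proper fork, or if $G_f=G_{f'}$ for some $f'\ne f$.

Let $X_{f+1},\dots,X_{f+m}$ be a maximal run of lost windows. Either $f=r$, or $X_f$ is a window of $y$. In both cases $G_f$ is a gram of $y$. The run is therefore a detour *in $y$*, and its words are distinct. Corollary 1, applied to $y$, gives $m\le L$.

Consider an occurrence of $G_f$ in $y$. If it is the last gram of $y$, then $G_f=G_n$ with $f<n$. Otherwise it begins a window of $y$. That window is either new or equal to some $X_{f'+1}$, and then $f'\ne f$ because $X_{f+1}$ is lost. In every case $f$ is a fork. So the index of each lost window is within distance $L$ of a fork.

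**Step 2: each fork has a detour.** We assign to each fork $f$ a detour with a return, and a set of *partners*.

If $f$ is proper, take a new window beginning with $G_f$, and follow $y$ to the end of that run of new windows. The final gram either begins a common window or is the last gram of $y$. It is therefore a gram of $x$, which provides a return. Choose all sources as in (3). The partners of $f$ are the sources of the first word.

If $f$ is not proper, take the detour with no words and a return $f'\ne f$. The only partner is $f'$, which is itself a fork.

In both cases the partners are positions of the first step. By Step 1, every partner is within distance $L$ of a fork.

**Step 3: the forced deviations close up.** The first new window of $y$ begins with a gram of $x$, so a proper fork $f_0$ exists. Start an open trace with $U=I_{f_0}$.

Whenever a fork $f$ with $\operatorname{dist}(f,U)\le L$ has a partner outside $U\cup I_f$, follow its detour using Lemma 3. This adds at least one costly move, and we leave the trace open after the last one. By (G2), the process stops, with $|U|\le u$.

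Let $F$ be the set of forks within distance $L$ of the final $U$. Then $f_0\in F$, and every partner of each $f\in F$ lies in $U\cup I_f$. Put

$$
V=[n]\cap\bigcup_{f\in F}[f-2L,\ f+2L],
$$

and let $K$ be the number of maximal intervals of $V$. Each of these intervals contains a point of $U$, as well as a set $I_f$ with $f\in F$. All of $V$ is within distance $3L$ of $U$. Hence $K\le u$ and $|V|\le7uL$.

Let $j$ be a partner of $f\in F$. If $j\in U$, the nearby fork from Step 2 belongs to $F$. If $j\in I_f$, then $f$ itself is within distance $L$ of $j$. In both cases,

$$
[j-r,\,j]\cap[n]\subseteq V. \tag{4}
$$

**Step 4: too many positions are repeated.** We claim that, for each $f\in F$, all $r$ positions of $I_f$ are repeated in $V$. If $f$ is not proper, this follows from $G_f=G_{f'}$ and (4).

If $f$ is proper, write the first word of its detour as $G_fz$, with sources $j_d$. No source equals $f+1$, since otherwise $z=x_{f+1}$ and the word would be $X_{f+1}$. For $1\le i\le r$ and $d=\max(i,a)$, the probe $\pi_d$ gives

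$$
x_{j_d-i}=x_{f+1-i}. \tag{5}
$$

These two positions are distinct, and both lie in $V$ by (4). This proves the claim. Each maximal interval of $V$ thus contains $r$ consecutive repeated positions.

Now consider the sources of the first word for $f_0$. The position $j_r-r$ is repeated by (5). The position $j_r$ is also repeated, because all sources carry the token $z$ and they are not all equal. By (4), these two positions lie in the same maximal interval. They are at distance $r$, so they cannot both belong to a block of $r$ consecutive positions. That interval therefore has at least $r+1$ repeated positions.

In total, at least $rK+1$ positions are repeated in $V$. This contradicts (G3). ∎

### B.6 Success below the threshold

Proposition 2 compares only good texts, so we must still account for bad competitors. In both of its cases, $n=O(q^{r/2})$.

Let $R$ count the pairs $i<j$ with $G_i=G_j$. Then $\mathbb E R\le n^2q^{-r}=O(1)$. Let $m_g$ be the number of windows of $x$ beginning with the gram $g$. A text $y\sim x$ is determined by the order in which it uses these windows, for each $g$. Hence the $\sim$-class of $x$ has size at most

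$$
\prod_g m_g!\ \le\ \prod_g2^{\binom{m_g}{2}}\ \le\ 2^R . \tag{6}
$$

Call $x$ *exceptional* if some $y\equiv x$ has $y\not\sim x$. There are no exceptional texts when $s=1$. Let $s\ge2$, and fix $C\ge1$.

If $x$ is good and exceptional, then its witness $y$ is bad, by Proposition 2. By the same proposition, all good texts equivalent to a given $y$ lie in one $\sim$-class. By (6), each bad $y$ is therefore a witness for at most $C$ good texts with $2^R\le C$. Thus

$$
\Pr(x\text{ is exceptional})\le(C+1)\Pr(x\text{ is bad})+\Pr(2^R>C).
$$

Let $q\to\infty$ and then $C\to\infty$. By Lemma 2 and Markov's inequality, $x$ is exceptional with probability $o(1)$. Together with Proposition 1, this proves Theorem 2.

Under either positive hypothesis of Theorem 1, we have $\mathbb ER\to0$. With probability $1-o(1)$, the text is then not exceptional and has $R=0$. By (6), it is alone in its $\equiv$-class, so the head of Proposition 1 identifies it. With Section B.2, this proves Theorem 1. ∎

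## C PROOF OF THEOREM 3

We keep the notation of Appendix B. The hypothesis $n\le q^{a+1}$ says that $p\le1$, or equivalently $q^{-1/s}\le N/n$.

**Lower bound.** By (2), every layer satisfies

$$
H(x\mid\text{output})\ \ge\ n\log q-\log\#\text{outputs}\ \ge\ sn\log\frac{n}{2eN}-(r+h)\log q .
$$

Since $n\ge q$, the right side is $n\log\theta-O(n)$. Conditional entropy is also nonnegative.

**Upper bound.** Use the head of Proposition 1. Its output determines the first $r$ tokens and all probe multisets. For $r\le j<n$, let $Z_j$ be the set of tokens $z$ such that every probe of $G_jz$ has a source. This set contains $x_{j+1}$, and it is determined by the output and $x_1,\dots,x_j$.

The expected number of tokens $z$ for which $G_jz$ is a window of $x$ is at most $1+nq^{-r}$. If $s=1$, these tokens make up all of $Z_j$, and $nq^{-r}=\theta$.

If $s\ge2$, then $nq^{-r}\le1$. Every other token of $Z_j$ either is one of the $r$ tokens of $G_j$ or gives an extension from the state $(I_j,G_j)$. By Lemma 1, the expected number of such extensions is at most $\theta+O(1)$.

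In both cases $\mathbb E|Z_j|\le\theta+O(1)$. The chain rule and Jensen's inequality give

$$
H(x\mid\text{output})\le\sum_{j=r}^{n-1}\log\mathbb E|Z_j|\le n\max\{0,\log\theta\}+O(n).
$$

Since $\log\theta=(b-a)\log(n/N)$, the theorem follows. ∎
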